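\documentclass[aps,prb,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Smooth activations, scale preservation, and a square-root depth limit in deep Gaussian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
At initialization, a \texttt{ReLU} network preserves the scale of its input and keeps its input derivatives of order one up to a depth $L$ proportional to its width $N$. Statistical mixtures of activations have been proposed as a way to obtain this behavior from smooth neurons. We determine how far the idea can go in fully connected networks with independent Gaussian weights. Each layer may have its own mixture and its own weight and bias variances, subject to a uniform growth bound. Suppose that the variance, the accumulated parallel susceptibility, and the singular values of the Jacobian on a fixed input plane all stay of order one with nonvanishing probability. We prove that $L(1+Q)\lesssim N$, where $Q$ is the total violation of Euler's homogeneity relation in the second half of the network. For mixtures of a fixed finite set of smooth non-monomial activations, with weight variances of order one, this forces $L\lesssim\sqrt N$. The bound is attained. Although no single smooth nonlinear mixture is scale invariant even to first order at a nonzero variance, we construct two analytic mixtures whose alternation is scale invariant to any prescribed order. For these networks, the Jacobian at depth of order $\sqrt N$ converges to a process driven by critical Curie--Weiss dynamics, with Lyapunov exponents in closed form. After normalization, the same limit holds at certain stable fixed points of the \texttt{Tanh}/\texttt{Swish} mixture with biases.
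\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A randomly initialized deep network should transmit both its input and small changes of that input. At infinite width, two numbers decide whether it does. The parallel susceptibility $\chi_\parallel$ propagates a change of scale, and the perpendicular susceptibility $\chi_\perp$ propagates a change of direction~\cite{poole,schoenholz}. The effective theory of Ref.~\cite{roberts} calls a network critical when both equal one. A properly normalized \texttt{ReLU} network meets this condition at every input variance, because its activation is homogeneous. Its kink, however, is a drawback whenever the loss contains derivatives of the network.

Lesser and Chowdhury~\cite{lesser} proposed to recover scale invariance with smooth neurons by letting each neuron draw its activation at random. They found the fraction $p_c$ at which the leading nonlinearities of \texttt{Tanh} and \texttt{Swish} cancel in the variance map. They also asked for the exponent $\alpha$ in the finite-width scaling variable $L/N^\alpha$, and for the associated universality class. Their proposal raises a general question. If mixtures can be designed freely, and even changed from layer to layer, can a smooth network remain critical for as long as a \texttt{ReLU} network?

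Existing finite-width theory points to $\alpha=1$. The ratio $L/N$ controls gradient fluctuations for \texttt{ReLU}~\cite{haninnica} and the leading corrections for \texttt{Tanh}-like activations~\cite{roberts,hanin}. It is also the time variable in the diffusion limit for activations that are made nearly linear as the depth grows~\cite{martens,linicaroy}. Closest to our calculation, Caesar~\cite{caesar} computes the $1/N$ shift of the edge of chaos when the variance relaxes quickly. One term of his expansion comes from the alignment of a perturbation with the signal. We will find that this alignment becomes the dominant effect when the scale of the signal is preserved. A different cost of smoothness, the growth of higher input derivatives at infinite width, is studied in Ref.~\cite{singh}.

Here we answer the question for fully connected networks with independent Gaussian weights and uniformly polynomially bounded activations. We assign to each layer a \emph{homogeneity defect} $q\ge0$, which vanishes for bias-free \texttt{ReLU}. Theorem~\ref{thm:barrier} shows that if the variance, the product of the parallel susceptibilities, and the Jacobian on an input plane stay of order one, then depth times accumulated defect is at most of order $N$. When the defects are bounded below, as they are for standard smooth activations, the depth is at most of order $\sqrt N$. No tuning of mixing fractions or of order-one weight and bias variances changes this.

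Showing that the bound is sharp requires a smooth network that is very nearly scale invariant. An exact identity rules out a single nonlinear mixture at any nonzero variance. The obstruction disappears for two mixtures applied in alternation, one compressing the variance and the other expanding it. Theorem~\ref{thm:pair} constructs analytic pairs that are scale invariant to any prescribed order at one variance, and to any prescribed accuracy on a given compact range of positive variances.

Theorem~\ref{thm:limit} describes how these networks fail at depth $\sqrt N$. The overlap between a perturbation and the signal behaves like the magnetization of a critical Curie--Weiss magnet~\cite{ellis,dawson}. It has size $N^{-1/4}$, relaxes over $N^{1/2}$ layers, and has a quartic stationary law. The same theorem covers a single mixture with positive defect at a stable fixed point where $\chi_\parallel^2=\chi_\perp$. At all these critical points $\alpha=1/2$.

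Section~\ref{sec:theory} sets up the finite-width recursion, and Sec.~\ref{sec:barrier} proves the depth limit. Section~\ref{sec:pair} constructs the alternating mixtures. Section~\ref{sec:limit} gives the scaling limit and deduces sharpness. Section~\ref{sec:outlook} discusses what remains open. The appendices contain two estimates and the proof of the scaling limit.

\section{Theoretical framework}\label{sec:theory}

\subsection{Layer-dependent mixtures}

For a nonzero input $x\in\mathbb R^d$ with $d\ge3$, let $z^{(0)}=W^{(0)}x\in\mathbb R^N$ and
\begin{equation}
h_j^{(l)}=\sigma_j^{(l)}\big(z_j^{(l)}\big),\qquad
z_i^{(l+1)}=\frac1{\sqrt N}\sum_{j=1}^N W_{ij}^{(l+1)}h_j^{(l)}+\sqrt{C_{b,l}}\;b_i^{(l+1)} .
\end{equation}
All weights and biases are independent standard Gaussians. The activations $\sigma_j^{(l)}$ are drawn independently from a distribution $\mathcal P_l$. A weight variance $C_W$ is absorbed into the activation as a factor $\sqrt{C_W}$.

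We call the sequence $(\mathcal P_l,C_{b,l})$ a \emph{design}. It may depend on the width and the depth. A design is \emph{$B$-regular} if $0\le C_{b,l}\le B$ and every activation is continuous, piecewise $C^1$, and satisfies
\begin{equation}\label{eq:growth}
|\sigma(z)|+|\sigma'(z)|\le B(1+|z|)^B .
\end{equation}
All designs below are $B$-regular for some $B$.

Let $\langle\cdot\rangle_K$ denote the average over $z\sim\mathcal N(0,K)$ and $\sigma\sim\mathcal P_l$. We omit the layer index when possible. The variance map and the susceptibilities are
\begin{equation}
\Phi(K)=C_b+\langle\sigma^2\rangle_K,\qquad
\chi_\parallel(K)=\Phi'(K)=\frac{\langle z\sigma\sigma'\rangle_K}{K},\qquad
\chi_\perp(K)=\langle\sigma'^2\rangle_K .
\end{equation}
They are smooth for $K>0$. Two more averages enter at finite width:
\begin{align}
s(K)&=\langle\sigma^2\sigma'^2\rangle_K\ \ge\ K\chi_\parallel(K)^2,\label{eq:s}\\
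q(K)&=\frac1{K^2}\min_{c\in\mathbb R}\Big\{\big\langle(z\sigma'-c\sigma)^2\big\rangle_K+c^2C_b\Big\}
=\frac{\langle z^2\sigma'^2\rangle_K}{K^2}-\frac{\chi_\parallel^2}{\Phi}.\label{eq:q}
\end{align}
The inequality is Cauchy--Schwarz. The minimum is attained at $c=K\chi_\parallel/\Phi$, and $q=0$ in the trivial case $\Phi=0$. We call $q$ the \emph{homogeneity defect}, since it measures the failure of Euler's relation $z\sigma'=c\sigma$.

\subsection{Finite-width recursion}

Fix $k$ orthonormal input directions perpendicular to $x$, and let $\nabla$ be the column of derivatives along them. Define
\begin{equation}
K_{l+1}=C_{b,l}+\frac1N\sum_j\big(h_j^{(l)}\big)^2,\qquad
P_{l+1}=\frac1N\sum_jh_j^{(l)}\nabla h_j^{(l)},\qquad
G_{l+1}=\frac1N\sum_j\nabla h_j^{(l)}\big(\nabla h_j^{(l)}\big)^{T},
\end{equation}
with $K_0=|x|^2$, $P_0=0$ and $G_0=I_k$. The eigenvalues of $G_l$ are the squared singular values of the normalized Jacobian on the chosen directions. The vector $P_l=\frac12\nabla K_l$ is the overlap of the perturbations with the signal. Removing this overlap leaves
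\begin{equation}
Y_l=G_l-P_lP_l^T/K_l\succeq0 .
\end{equation}
Let $\cF_l$ be generated by the weights, biases and activations with layer index less than $l$. The following lemma is proved in Appendix~\ref{app:estimates}.

\begin{lemma}\label{lem:step}
Fix $A,B\ge1$ and $k$. In a $B$-regular design, suppose that $K_l\in[1/A,A]$ and $\|G_l\|\le A$. Then, with all coefficients evaluated at $K_l$,
\begin{subequations}\label{eq:rec}
\begin{align}
K_{l+1}&=\Phi+\Delta_l,\\
P_{l+1}&=\chi_\parallel P_l+\xi_l,\label{eq:recP}\\
Y_{l+1}&=\chi_\perp Y_l+\tilde q\,P_lP_l^T+E_l\qquad\text{on the event }K_{l+1}\ge1/A.\label{eq:recY}
\end{align}
\end{subequations}
Here $q\le\tilde q\le C$, and $\tilde q=q$ if $\Phi\ge1/A$. Conditionally on $\cF_l$, the variables $\Delta_l$ and $\xi_l$ are centered, and
\begin{equation}
N\operatorname{Cov}\xi_l=sY_l+\tilde s\,P_lP_l^T,\qquad
\|\E E_l\|\le\frac CN,\qquad
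\E\big(\Delta_l^4+|\xi_l|^4+\|E_l\|^4\big)\le\frac C{N^2},
\end{equation}
where $0\le\tilde s\le C$ and $C=C(A,B,k)$. The statements about $\Delta_l$ do not require the bound on $G_l$.
\end{lemma}

\subsection{Criticality at finite depth}

Let
\begin{equation}
R_l=\prod_{j<l}\chi_{\parallel,j}(K_j),\qquad T_l=\prod_{j<l}\chi_{\perp,j}(K_j)
\end{equation}
be the susceptibilities accumulated along the realized variances. At infinite width, $R_l=\partial K_l/\partial K_0$ measures how much of the input scale survives, and $G_l=T_lI_k$.

Take $k=2$ and a tolerance $A\ge1$. We say that the network is \emph{critical to depth $L$}, and denote this event by $\mathcal C_L$, if
\begin{equation}\label{eq:crit}
K_l,\ |R_l|,\ \text{and both eigenvalues of }G_l\ \text{lie in }[1/A,A]\quad\text{for every }l\le L.
\end{equation}
This is the condition $\chi_\parallel=\chi_\perp=1$ up to bounded factors, with the actual Jacobian in place of its mean-field value. It assumes no fixed point.

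The benchmark is $\sigma(z)=\sqrt2\max(z,0)$ with $C_b=0$ and $K_0=1$. Then $R_l=1$, while $K_l$ and $G_l$ are martingales whose increments have variance $O(1/N)$ as long as Eq.~\eqref{eq:crit} holds. For $A=2$, Doob's inequality gives $\Prob(\mathcal C_L)\ge1-CL/N$.

\section{The depth limit of scale-preserving networks}\label{sec:barrier}

\subsection{Depth, width and defect}

The mechanism can be read from Eq.~\eqref{eq:rec}. If scale is preserved, nothing damps the overlap $P_l$, so it performs a random walk of size $\sqrt{l/N}$. By Eq.~\eqref{eq:s}, no design can switch this noise off. Each layer then stretches the Jacobian along $P_l$ by a relative amount $ql/N$, and the total reaches order one when $qL^2\sim N$. Adjusting $\chi_\perp$ cannot compensate, because $\chi_\perp$ acts equally on all directions.

To state the result, put
\begin{equation}
\underline q_l=\min_{K\in[1/A,A]}q_l(K),\qquad Q_L=\sum_{L/2\le l<L}\underline q_l .
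\end{equation}

\begin{theorem}\label{thm:barrier}
For all $A,B\ge1$ and $\delta>0$ there is a constant $M=M(A,B,\delta)$ such that, for every width $N$, depth $L$, input and $B$-regular design,
\begin{equation}\label{eq:barrier}
\Prob(\mathcal C_L)\ge\delta\quad\Longrightarrow\quad L\,(1+Q_L)\le MN .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:smooth}
Fix finitely many $C^\infty$ activations satisfying Eq.~\eqref{eq:growth}, none of the form $az^n$; for example, \texttt{Tanh}, \texttt{Swish} and \texttt{GELU}. Let each layer use any mixture of them, with any $C_W\in[1/B,B]$ and $C_b\in[0,B]$. If $L/\sqrt N\to\infty$, then $\Prob(\mathcal C_L)\to0$ for every fixed $A$, uniformly over all these choices.
\end{corollary}

\begin{proof}
The only $C^\infty$ solutions of $z\sigma'=c\sigma$ are monomials. Each of the given activations therefore has a bias-free defect that is positive and continuous on $[1/A,A]$. The minimum in Eq.~\eqref{eq:q} is concave in the mixture and nondecreasing in $C_b$, and it is proportional to $C_W$ at $C_b=0$. Hence $\underline q_l$ has a uniform positive lower bound, and Theorem~\ref{thm:barrier} applies.
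\end{proof}

The theorem also says how nearly homogeneous an activation must be in order to do better. Consider $\sigma(z)=z/(1+e^{-\beta z})$, which is regular uniformly in $\beta\ge1$. The substitution $z\to z/\beta$ gives $\langle(z\sigma'-\sigma)^2\rangle_K\asymp\beta^{-3}$ and $\langle\sigma(z\sigma'-\sigma)\rangle_K=O(\beta^{-3})$. For $C_W$ of order one it follows that $\underline q\gtrsim\beta^{-3}$, so $L\lesssim\sqrt{N\beta^3}$. Matching \texttt{ReLU} requires $\beta\gtrsim N^{1/3}$, and hence a curvature at the origin that diverges with the width.

\subsection{Proof of the depth limit}

Constants $c,C$ depend only on $A$ and $B$. We need an anticoncentration estimate for martingales. Bounds of this kind are known~\cite{armstrong}, and Appendix~\ref{app:estimates} gives a short proof.

\begin{lemma}\label{lem:ball}
Let $X_l$ be a martingale in $\mathbb R^2$ with $X_0=0$. Suppose that its increments have conditional second moments at least $c$ and conditional fourth moments at most $C$. For every $\delta>0$ there are $\eta>0$ and $n_0$, depending only on $c,C,\delta$, such that $\Prob(|X_n|\le\eta\sqrt n)\le\delta/4$ for all $n\ge n_0$.
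\end{lemma}

\emph{Step 1: the overlap diffuses.} The number $R_{l+1}$ is $\cF_l$-measurable, so the event $\mathcal G_l=\mathcal C_l\cap\{|R_{l+1}|\in[1/A,A]\}$ belongs to $\cF_l$. Set $X_0=0$ and
\begin{equation}
X_{l+1}-X_l=\sqrt N\,\xi_l/R_{l+1}\quad\text{on }\mathcal G_l .
\end{equation}
Off $\mathcal G_l$, use an independent standard Gaussian increment, which we add to the filtration. Then $X$ is a martingale with conditional fourth moments of its increments at most $C$. Since $\mathcal C_{l+1}\subset\mathcal G_l$, Eq.~\eqref{eq:recP} gives
\begin{equation}\label{eq:PX}
P_l=R_lX_l/\sqrt N\quad\text{on }\mathcal C_l .
\end{equation}
On $\mathcal G_l$, a unit vector $v\perp P_l$ satisfies $v^TY_lv=v^TG_lv\ge1/A$. By Eq.~\eqref{eq:s},
\begin{equation}
\E\big[|X_{l+1}-X_l|^2\,\big|\,\cF_l\big]\ge\frac{s\tr Y_l}{R_{l+1}^2}\ge\frac{K_l\tr Y_l}{R_l^2}\ge A^{-4}.
\end{equation}
Lemma~\ref{lem:ball} therefore applies, and we fix its constants $\eta$ and $n_0$.

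Because $\underline q_l\le C$, the conclusion of the theorem is trivial when $L$ is bounded in terms of $A,B,\delta$. We may thus assume that $L$ is large, and in particular that $L\ge2n_0$. On $\mathcal C_L$ we have $|P_l|^2\le K_l\|G_l\|\le A^2$ for $l\le L$, so $|X_L|\le A^2\sqrt N$. This event intersects $\{|X_L|>\eta\sqrt L\}$. Consequently,
\begin{equation}\label{eq:LN}
L\le A^4N/\eta^2 .
\end{equation}
It remains to bound $LQ_L$.

\emph{Step 2: the overlap keeps its direction for many layers.} Put $\kappa=1/(4A^2)$. For $\gamma\le1/2$ and $L\ge1/\gamma$, divide $[L/2,L)$ into at most $1/\gamma$ intervals of length at most $\gamma L$. The integers in one of them, say $n\le l<n'$, satisfy
\begin{equation}
\sum_{n\le l<n'}\underline q_l\ge\gamma Q_L,\qquad n'-n\le2\gamma L,\qquad L/2\le n<n'\le L .
\end{equation}
Doob's inequality gives
\begin{equation}
\Prob\Big(\max_{n\le l\le n'}|X_l-X_n|>\kappa\eta\sqrt n\Big)\le\frac{C\gamma}{\kappa^2\eta^2}.
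\end{equation}
Choose $\gamma=\gamma(A,B,\delta)$ so that this is at most $\delta/4$. Let $\mathcal E$ be the event that $\mathcal C_L$ holds, that $|X_n|>\eta\sqrt n$, and that the maximum above is at most $\kappa\eta\sqrt n$. Then $\Prob(\mathcal E)\ge\delta/2$.

Choose an $\cF_n$-measurable orthonormal basis $e_1,e_2$ with $e_1$ parallel to $X_n$. By Eq.~\eqref{eq:PX}, on $\mathcal E$ and for $n\le l\le n'$,
\begin{equation}\label{eq:cone}
(e_1\cdot P_l)^2\ge\frac{\eta^2L}{8A^2N},\qquad |e_2\cdot P_l|\le2\kappa\,|e_1\cdot P_l| .
\end{equation}

\emph{Step 3: the Jacobian becomes anisotropic.} Put $y_l=e_2^TY_le_2$ and $\rho_l=e_1^TY_le_1/y_l$. On $\mathcal E$, for $n\le l\le n'$,
\begin{equation}
A\ge y_l\ge\frac1A-4\kappa^2A^3\ge\frac1{2A},\qquad0\le\rho_l\le2A^2 .
\end{equation}
The susceptibility $\chi_\perp$ cancels from the increment of $\rho_l$. Indeed, Eq.~\eqref{eq:recY} gives
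\begin{equation}\label{eq:ratio}
\rho_{l+1}-\rho_l=\frac{\tilde q\,\big[(e_1\cdot P_l)^2-\rho_l(e_2\cdot P_l)^2\big]+\zeta_l}{y_{l+1}},\qquad
\zeta_l=e_1^TE_le_1-\rho_l\,e_2^TE_le_2 .
\end{equation}
By Eq.~\eqref{eq:cone}, the square bracket is at least $\frac12(e_1\cdot P_l)^2$.

To control the noise, replace its denominator by the $\cF_l$-measurable number
\[
\bar y_l=\max\big\{\chi_\perp y_l+\tilde q\,(e_2\cdot P_l)^2,\ 1/(2A)\big\}.
\]
On $\mathcal E$ we have $|y_{l+1}-\bar y_l|\le\|E_l\|$, so the replacement costs at most $C\|E_l\|^2$. Let $\mathbf 1_l$ be the indicator of $\mathcal C_l\cap\{y_l\ge1/(2A)\}\in\cF_l$, and set
\begin{equation}
\mathcal N=\Big|\sum_{n\le l<n'}\mathbf 1_l\,\zeta_l/\bar y_l\Big|+C\sum_{n\le l<n'}\mathbf 1_l\|E_l\|^2 .
\end{equation}
Split the first sum into its conditional means and a martingale. Lemma~\ref{lem:step} and Eq.~\eqref{eq:LN} then give $\E\mathcal N\le C(\sqrt{L/N}+L/N)\le C'$, with $C'=C'(A,B,\delta)$. By Markov's inequality, some outcome in $\mathcal E$ has $\mathcal N\le4C'/\delta$. Summing Eq.~\eqref{eq:ratio} for that outcome yields
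\begin{equation}
\frac{\gamma\eta^2}{16A^3}\,\frac{LQ_L}{N}\le2A^2+\frac{4C'}\delta .
\end{equation}
Together with Eq.~\eqref{eq:LN}, this proves Theorem~\ref{thm:barrier}.\hfill$\square$

\section{Scale invariance from alternating mixtures}\label{sec:pair}

\subsection{The obstruction for a single mixture}

When scale is preserved, the variance itself diffuses. A network meant to reach the depth limit should therefore remain critical when its variance moves slightly. A single smooth nonlinear mixture cannot do this.

Differentiating the Gaussian density gives $2K^2\chi_\perp'=\langle(z^2-K)\sigma'^2\rangle_K$. Equation~\eqref{eq:q} then becomes $q=2\chi_\perp'+\chi_\perp/K-\chi_\parallel^2/\Phi$. At a fixed point $K^\star>0$ with $\chi_\parallel=\chi_\perp=1$, we obtain
\begin{equation}\label{eq:rigid}
\chi_\perp'(K^\star)=\tfrac12\,q(K^\star).
\end{equation}
The minimizer in Eq.~\eqref{eq:q} is $c=1$ here. Thus $\chi_\perp'(K^\star)$ vanishes only if $C_b=0$ and almost every activation is linear on each half-line.

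A linear term also survives at the zero-variance point $p_c=32/35$ of Ref.~\cite{lesser}. There $\Phi(K)=K+O(K^3)$, but $\chi_\perp(K)=1+\frac2{11}K+O(K^2)$, as follows from Eq.~\eqref{eq:expand} below.

\subsection{Compression followed by expansion}

Now let layers of types $0$ and $1$ alternate. The variance map and the perpendicular susceptibility of a pair are
\begin{equation}
\Psi=\Phi_1\circ\Phi_0,\qquad\Xi(K)=\chi_{\perp,0}(K)\,\chi_{\perp,1}\big(\Phi_0(K)\big).
\end{equation}
Exact scale invariance would mean $\Psi(K)=K$ and $\Xi(K)=1$.

\begin{theorem}\label{thm:pair}
For every $H>1$, $\delta>0$ and integer $j\ge1$, there are two bias-free, two-component mixtures of real-analytic activations, obeying Eq.~\eqref{eq:growth} for some $B$, such that:
\begin{enumerate}
\item[(a)] $|\Psi(K)-K|+|\Psi'(K)-1|+|\Xi(K)-1|\le\delta$ for all $K\in[1/H,H]$;
\item[(b)] $\Phi_0(1)=\Phi_1(1)=1$, and both $\Psi(K)-K$ and $\Xi(K)-1$ are $O(|K-1|^{j+1})$ as $K\to1$;
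\item[(c)] both layers have $q(K)>0$ for all $K>0$.
\end{enumerate}
\end{theorem}

The construction uses an asymmetry. Expanding changes of variance by a large factor $n$ can be done with $\chi_\perp$ of order $n$. Compressing them by the same factor can be done with $\chi_\perp$ of order $n^{-2}$. The product is far below one. We fill the gap with oscillations, which raise $\chi_\perp$ without changing the variance map.

\begin{proof}
\emph{Prescribing amplitude and slope.} Let $S>0$ and $D$ be real-analytic functions with $D>[(\sqrt S)']^2$. Set
\begin{equation}\label{eq:phase}
\vartheta(z)=\int_0^z\sqrt{\frac{D-[(\sqrt S)']^2}{S}}\;dz' .
\end{equation}
The equal mixture of $\sqrt{2S}\cos\vartheta$ and $\sqrt{2S}\sin\vartheta$ has mean square $S(z)$ and mean-square slope $D(z)$. Hence $\Phi=\langle S\rangle_K$ and $\chi_\perp=\langle D\rangle_K$. A similar separation of amplitude and phase is used to construct orbitals with a prescribed density~\cite{harriman}.

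\emph{The expanding layer.} Put $p=1-1/(2H)$. For a large integer $n$, define $\omega$ by $(1-p)\omega^2=n^{3/2}$. Layer $1$ uses $z^n/\sqrt{(2n-1)!!}$ with probability $p$, and $\cos\omega z+\sin\omega z$ otherwise. Then
\begin{equation}\label{eq:layer1}
\Phi_1(K)=pK^n+1-p,\qquad\chi_{\perp,1}(K)=\frac{pn^2}{2n-1}K^{n-1}+(1-p)\omega^2 .
\end{equation}
Let $y(K)=(K-1+p)/p$, which is positive on $[1/H,H]$. An ideal layer $0$ would have $\Phi_0=y^{1/n}=1+f_n/n$ and $\chi_{\perp,0}=1/\chi_{\perp,1}(y^{1/n})=n^{-3/2}(1+\tilde f_n)$, where
\begin{equation}
f_n=n\big(y^{1/n}-1\big),\qquad
\tilde f_n=\Big(1+\frac{p\sqrt n}{2n-1}\,y^{1-1/n}\Big)^{-1}-1 .
\end{equation}
As $n\to\infty$, we have $f_n\to\log y$ and $\tilde f_n\to0$ on $[1/H,H]$, together with all derivatives.

\emph{The compressing layer.} For a polynomial in $e^{-K}$, say $\pi(K)=\sum_ia_ie^{-iK}$, write $\pi^\sharp(z)=\sum_ia_i\cos(\sqrt{2i}\,z)$. Then $\langle\pi^\sharp\rangle_K=\pi(K)$.

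Choose such a polynomial $\pi$ whose derivatives of orders $0,\dots,j$ at $K=1$ agree with those of $\log y$. We also require that $1-p+pe^{\pi(K)}$ and its first derivative be within $\delta/4$ of $K$ and $1$ on $[1/H,H]$. This is possible because $1-p+py=K$. It suffices to approximate the $(j+1)$th derivative of $\log y$ with respect to $e^{-K}$ uniformly by a polynomial, and to integrate from $e^{-1}$.

Keep $\pi$ fixed. Let $\pi_n-\pi$ and $\tilde\pi_n$ be the Taylor polynomials of degree $j$, in the variable $e^{-K}$ about $e^{-1}$, of $f_n-\log y$ and $\tilde f_n$. Their coefficients tend to zero. Set
\begin{equation}
S=1+\pi_n^\sharp/n,\qquad D=n^{-3/2}\big(1+\tilde\pi_n^\sharp\big).
\end{equation}
Uniformly on $\mathbb R$, we have $S\to1$, $[(\sqrt S)']^2=O(n^{-2})$ and $n^{3/2}D\to1$. For large $n$, Eq.~\eqref{eq:phase} therefore gives bounded analytic activations with bounded derivatives, and
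\begin{equation}
\Phi_0=1+\pi_n/n,\qquad\chi_{\perp,0}=n^{-3/2}(1+\tilde\pi_n).
\end{equation}

These functions agree with the ideal ones through order $j$ at $K=1$, which proves (b). On $[1/H,H]$, the map $\Psi=1-p+p(1+\pi_n/n)^n$ tends to $1-p+pe^\pi$ in $C^1$. Since $\Phi_0^{\,n-1}$ stays bounded there, Eq.~\eqref{eq:layer1} gives $\Xi\to1$ uniformly. This proves (a) for large $n$. Each layer contains a bounded nonconstant analytic activation, which cannot solve $z\sigma'=c\sigma$. This proves (c).
\end{proof}

\section{Finite-size scaling: the Curie--Weiss class}\label{sec:limit}

\subsection{Scaling limit}

We consider two kinds of network. Each repeats a cell of $m$ layers and has one adjustable mixing fraction $p$.

\begin{enumerate}
\item[(i)] \emph{Alternating mixtures.} Fix a pair constructed in Theorem~\ref{thm:pair} with $j=3$, and call its fraction in Eq.~\eqref{eq:layer1} $p_c$. We vary this fraction with the activations held fixed. A cell consists of the pair followed by $m-2\ge0$ bias-free linear layers, $\sigma(z)=z$. We allow any $m=o(N)$. The input has $K_0=K^\star=1$.

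\item[(ii)] \emph{A single mixture.} Here $m=1$, and all layers use the same two-component mixture and bias variance. At $p=p_c$ there is a fixed point $K^\star>0$ with $0<\chi_\parallel<1$, $\chi_\perp=\chi_\parallel^2$ and $q>0$. It continues smoothly to nearby $p$, and the input has $K_0=K^\star(p)$.
\end{enumerate}

Case (ii) occurs for the mixture of Ref.~\cite{lesser} once biases are allowed. With \texttt{Swish} fraction $p$, \texttt{Tanh} fraction $1-p$ and unit weight variance, let $g=\langle\sigma^2\rangle_K$, $u=\langle\sigma'^2\rangle_K$ and $g_1=1-3p/4$. Taylor expansion gives
\begin{equation}\label{eq:expand}
g=g_1K+\Big[\frac{3p}{16}-2(1-p)\Big]K^2+O(K^3),\qquad
u=g_1+\Big[\frac p4-2(1-p)\Big]K+O(K^2).
\end{equation}
At a chosen $K^\star$, take $C_W=u/g'^2$ and $C_b=K^\star-C_Wg$. Then $K^\star$ is a fixed point with $\chi_\perp=\chi_\parallel^2$, and
\begin{equation}
\chi_\parallel=1-\frac{17p-16}{8g_1}K^\star+O(K^{\star2}),\qquad
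C_b=\frac{69p-64}{16g_1}K^{\star2}+O(K^{\star3}).
\end{equation}
Every fraction in $(16/17,1)$ is therefore a value of $p_c$ for (ii), for all small enough $K^\star$.

In both cases, let $R_l^\star$ and $T_l^\star$ be the products $R_l$ and $T_l$ with every variance replaced by $K^\star$. Define, at $p=p_c$,
\begin{equation}\label{eq:eps}
\bar q=\sum_{i<m}\frac{q_i(K^\star)\,(R_i^\star)^2}{T_{i+1}^\star},\qquad
\bar s=\sum_{i<m}\frac{s_i(K^\star)\,T_i^\star}{(R_{i+1}^\star)^2},\qquad
\varepsilon=\sqrt{\frac{\bar q\,\bar s}{N}} .
\end{equation}
A linear layer in (i) contributes $0$ to $\bar q$ and $1$ to $\bar s$. Thus $\varepsilon\asymp\sqrt{m/N}\to0$.

\begin{theorem}\label{thm:limit}
In case (i) or (ii), fix $k<d$ and let $N\to\infty$ with $p-p_c=O(\varepsilon)$ and
\begin{equation}
(R_m^\star)^2/T_m^\star=1+\mu\varepsilon+o(\varepsilon),\qquad\mu\in\mathbb R .
\end{equation}
Put $l=\lfloor mt/\varepsilon\rfloor$. Uniformly on bounded intervals of $t$, we have $K_l-K^\star\to0$ and $R_l/R_l^\star\to1$ in probability. As processes,
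\begin{equation}
\Big(\sqrt{\bar q/\varepsilon}\;\frac{P_l}{R_l^\star},\ \frac{G_l}{T_l^\star}\Big)\ \Longrightarrow\ \big(e^{-\mu t/2}F_tZ_t,\ F_tF_t^T\big),
\end{equation}
where $Z_0=0$, $F_0=I_k$, and
\begin{equation}\label{eq:CW}
dZ=\tfrac12\big(\mu-|Z|^2\big)Z\,dt+d\mathcal W,\qquad dF=\tfrac12\,FZZ^T\,dt ,
\end{equation}
with $\mathcal W$ a standard Brownian motion in $\mathbb R^k$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The equation for $Z$ is the Langevin dynamics of a mean-field $O(k)$ magnet in its critical window. For $k=1$ and fixed $m$, it describes the normalized overlap of a perturbation with the signal, magnified by a factor of order $N^{1/4}$.

For fixed $m$, the limit depends on $p$, $L$ and $N$ only through $(p-p_c)L$ and $L/\sqrt N$. In the notation of Ref.~\cite{lesser}, these scaling variables correspond to $\nu=1$ and $\alpha=1/2$.

\subsection{Lyapunov exponents}

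The sum of the first $k$ Lyapunov exponents is measured by the growth of $k$-dimensional volumes~\cite{benettin}, here $\sqrt{\det G_l}$. Equation~\eqref{eq:CW} gives $\log\det F_t=\frac12\int_0^t|Z|^2dt'$. The process $Z$ is a nondegenerate gradient diffusion in a confining potential. It is ergodic, with invariant density proportional to $\exp(\mu|z|^2/2-|z|^4/4)$. Therefore, almost surely,
\begin{equation}\label{eq:lyap}
\lim_{t\to\infty}\frac{\log\det F_t}{t}=\Lambda_k(\mu)=\partial_\mu\log\int_{\mathbb R^k}e^{\mu|z|^2/2-|z|^4/4}\,dz,\qquad
\Lambda_k(0)=\frac{\Gamma\big(\frac{k+2}4\big)}{\Gamma\big(\frac k4\big)} .
\end{equation}

When $N\to\infty$ is taken before $t\to\infty$, volumes thus grow per cell at the rate $\frac k2\log T_m^\star+\varepsilon\Lambda_k(\mu)$. The first term is the mean-field value. For fixed $m$, the correction is positive and of order $N^{-1/2}$. At the ordinary edge of chaos, the correction found in Ref.~\cite{caesar} is of order $1/N$.

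In case (i) at $p=p_c$, the mean-field term vanishes. Fluctuations alone then make the input derivatives grow exponentially, with $\Lambda_1(0)=\Gamma(3/4)/\Gamma(1/4)\approx0.338$. The second exponent is smaller, $\Lambda_2(0)-\Lambda_1(0)\approx0.226$. This splitting is the anisotropy used in the proof of Theorem~\ref{thm:barrier}.

\subsection{Sharpness of the depth limit}

\begin{corollary}\label{cor:sharp}
Take the analytic network (i) at $p=p_c$. There is a tolerance $A$ with the following property. For every $\delta>0$ there is $c>0$ such that, for any $2\le m=o(N)$ and $L=\lfloor c\sqrt{mN}\rfloor$,
\begin{equation}
\liminf_{N\to\infty}\Prob(\mathcal C_L)\ge1-\delta,\qquad L(1+Q_L)\asymp N .
\end{equation}
\end{corollary}

\begin{proof}
At $p_c$, each of $R_l^\star$ and $T_l^\star$ takes only two values, which are positive and independent of $m$. Choose $A$ so that all of them lie in $[2/A,A/2]$. For small $t_0$, the eigenvalues of $F_tF_t^T$ stay in $[1,3/2]$ on $[0,t_0]$ with probability at least $1-\delta$. Theorem~\ref{thm:limit} then gives criticality to depth $mt_0/\varepsilon\asymp t_0\sqrt{mN}$. Each cell has a fixed positive total defect and $L/m\to\infty$, so $Q_L\asymp L/m$.
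\end{proof}

For $m=2$, a fixed analytic design in which every layer is nonlinear remains critical to depth of order $\sqrt N$. Letting $m$ grow shows that Eq.~\eqref{eq:barrier} is sharp, up to constants, at every depth scale from $\sqrt N$ to $o(N)$.

\section{Outlook}\label{sec:outlook}

The question of smooth scale invariance has different answers at infinite and at finite width. At infinite width, alternating two analytic mixtures gives scale invariance to any prescribed accuracy on a compact range of positive variances. At finite width, a regular Gaussian network with defects bounded below stays critical for at most order $\sqrt N$ layers, and the alternating mixtures reach that order. A longer critical depth requires the average defect to vanish, at the rate set by Eq.~\eqref{eq:barrier}.

These results concern initialization, and they concern networks that retain the scale of their input. Theorem~\ref{thm:barrier} does not limit the Jacobian of a network that forgets this scale, such as a \texttt{Tanh} network with biases at the edge of chaos. Theorem~\ref{thm:pair} uses a monomial of high degree, so its finite-width constants are large, and we do not propose it as a practical architecture. Theorem~\ref{thm:limit} treats nonzero fixed points and does not determine the scaling limit at the zero-variance point of Ref.~\cite{lesser}.

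Two problems follow. The first is to find a scale-invariant pair that minimizes the product $\bar q\,\bar s$ for a given amount of nonlinearity, since this product sets the crossover depth. The second is to decide whether the depth limit survives for orthogonal weights. Our lower bound on the noise in the overlap uses the independence of the neurons within a layer, which orthogonality removes.

\appendix

\section{Two estimates}\label{app:estimates}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We use the standard conditional Gaussian description of a layer~\cite{hanin}. Given $\cF_l$, the pairs $(z_j^{(l)},\nabla z_j^{(l)})$ are independent centered Gaussians, with covariance blocks $K_l$, $P_l$ and $G_l$. Thus
\[
\nabla z=(z/K_l)P_l+w,
\]
where $w\sim\mathcal N(0,Y_l)$ is independent of $z$ and $\sigma$. The variables $K_{l+1}-C_b$, $P_{l+1}$ and $G_{l+1}$ are averages of $N$ independent copies of $\sigma^2$, $\sigma\sigma'\nabla z$ and $\sigma'^2\nabla z\nabla z^T$. The conditional means of $K_{l+1}$, $P_{l+1}$ and $G_{l+1}$ are therefore
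\[
\Phi,\qquad\chi_\parallel P_l,\qquad\chi_\perp Y_l+K_l^{-2}\langle z^2\sigma'^2\rangle_{K_l}P_lP_l^T .
\]
The covariance of $\xi_l$ is as stated, with $\tilde s=K_l^{-2}\operatorname{Var}(z\sigma\sigma')$. Since $|P_l|\le A$, regularity bounds every moment of each summand. The centered averages consequently have $2r$th moments $O(N^{-r})$ for every fixed $r$.

Choose a smooth function $\psi$ on $[0,\infty)$ with bounded derivatives, such that $0\le\psi(K)\le1/K$, with $\psi(K)=1/K$ for $K\ge1/A$. Put $\mathcal Y(K,P,G)=G-\psi(K)PP^T$. At the conditional means, this function equals $\chi_\perp Y_l+\tilde qP_lP_l^T$, where
\[
\tilde q=K_l^{-2}\langle z^2\sigma'^2\rangle_{K_l}-\psi(\Phi)\chi_\parallel^2\ge q .
\]
Define $E_l$ as $\mathcal Y(K_{l+1},P_{l+1},G_{l+1})$ minus this value. Equation~\eqref{eq:recY} holds when $K_{l+1}\ge1/A$. The derivatives of $\mathcal Y$ grow at most polynomially. In its Taylor expansion about the means, the linear term is centered and the remainder has mean $O(1/N)$. The moment bounds also give $\E\|E_l\|^4=O(N^{-2})$.
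\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
The conditional covariance $\Sigma$ of each increment satisfies $\tr\Sigma\ge c$ and $\|\Sigma\|\le\lambda$, with $\lambda=\sqrt C$. Put $a=c/(2\lambda)$ and $f(x,t)=t^{-a}e^{-|x|^2/(2\lambda t)}$. Then
\begin{equation}
\tfrac12\tr\big(\Sigma\,\partial_x^2f\big)=f\Big(\frac{x^T\Sigma x}{2\lambda^2t^2}-\frac{\tr\Sigma}{2\lambda t}\Big)\le f\Big(\frac{|x|^2}{2\lambda t^2}-\frac at\Big)=\partial_tf .
\end{equation}
Evaluate $f$ at $(X_l/\sqrt n,\ \eta^2+1-l/n)$ for $0\le l\le n$. Its derivatives are bounded for $t\ge\eta^2$. By Taylor's theorem, its expectation increases by at most $C_\eta n^{-3/2}$ per step, and its initial value is at most one. Markov's inequality at $l=n$ gives
\begin{equation}
\Prob\big(|X_n|\le\eta\sqrt n\big)\le e^{1/(2\lambda)}\eta^{2a}\big(1+C_\eta n^{-1/2}\big).
\end{equation}
Choose $\eta$ small, and then $n_0$ large.
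\end{proof}

\section{Proof of the scaling limit}\label{app:limit}

Fix a time horizon. It contains $O(1/\varepsilon)$ cells and $L=O(m/\varepsilon)$ layers, so $L/N=O(\varepsilon)$. We write $O_P$ for a bound in probability.

\emph{Step 1: variance and susceptibilities.} Let $x_l=K_l-K^\star$, and stop when $|x_l|$ first exceeds $\varepsilon^{2/5}$. For any uniformly bounded $\cF_l$-measurable coefficients $c_l$, Lemma~\ref{lem:step} and Doob's inequality give, up to this time,
\begin{equation}\label{eq:noise}
\max_{l'}\Big|\sum_{l<l'}c_l\Delta_l\Big|=O_P(\varepsilon^{1/2}),\qquad\sum_l\Delta_l^2=O_P(\varepsilon).
\end{equation}

In case (i), the point $K=1$ is fixed for every $p$. Theorem~\ref{thm:pair}(b) and $p-p_c=O(\varepsilon)$ imply
\begin{equation}\label{eq:flat}
\Psi(1+x)=1+x+O(\varepsilon|x|+x^4),\qquad
\Big|\log\frac{\Psi'(1+x)}{\Psi'(1)}\Big|+\Big|\log\frac{\Xi(1+x)}{\Xi(1)}\Big|=O(\varepsilon|x|+|x|^3).
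\end{equation}
Before stopping, $|x|^3\le\varepsilon$. Expanding one cell in its noise variables gives
\[
x_{(n+1)m}-x_{nm}=O(\varepsilon|x_{nm}|)+\sum_{l\in\text{cell}}\big[c_l\Delta_l+O(\Delta_l^2)\big].
\]
Gronwall's inequality and Eq.~\eqref{eq:noise} yield $\max_n|x_{nm}|=O_P(\varepsilon^{1/2})$. A partial cell multiplies $x$ by a bounded factor and adds noise of the same form. The bound therefore holds at every layer up to and including the stopping time, so stopping occurs with probability $o(1)$.

Over a cell, the increments of $\log(R_l/R_l^\star)$ and $\log(T_l/T_l^\star)$ equal the two logarithms in Eq.~\eqref{eq:flat}, plus terms $c_l\Delta_l+O(\Delta_l^2)$. Their partial sums are uniformly $O_P(\varepsilon^{1/2})$. A partial cell contributes an error of the same order.

In case (ii), $x_{l+1}=\chi_\parallel x_l+\Delta_l+O(x_l^2)$, with $\chi_\parallel=\chi_\parallel(K^\star)$. Before stopping, $|x_{l+1}|\le\lambda|x_l|+|\Delta_l|$ for a fixed $\lambda<1$. Hence $\sum x_l^2\le(1-\lambda)^{-2}\sum\Delta_l^2=O_P(\varepsilon)$, and stopping again has probability $o(1)$. Summing the recursion and dividing by $1-\chi_\parallel$ shows that all partial sums of $x_l$ are uniformly $O_P(\varepsilon^{1/2})$. Now expand $\log\chi_\parallel(K_l)$ and $\log\chi_\perp(K_l)$ to first order in $x_l$.

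In both cases we conclude that
\begin{equation}\label{eq:step1}
\max_{l\le L}\Big(|K_l-K^\star|+|R_l/R_l^\star-1|+|T_l/T_l^\star-1|\Big)=O_P(\varepsilon^{1/2}).
\end{equation}

\emph{Step 2: increments of the Jacobian.} Define
\begin{equation}
U_l=\sqrt{\bar q/\varepsilon}\;P_l/R_l,\qquad V_l=Y_l/T_l .
\end{equation}
Stop if the error in Eq.~\eqref{eq:step1} exceeds $\varepsilon^{1/3}$, which has probability $o(1)$. Also stop when $(U,V)$ leaves an arbitrary fixed ball. For $l=nm+i$ with $0\le i<m$, and $t=n\varepsilon$, we then have uniformly
\begin{equation}\label{eq:RT}
\frac{R_l^2}{T_l}=\big(1+o(1)\big)\,e^{\mu t}\,\frac{(R_i^\star)^2}{T_i^\star},\qquad\frac{|P_l|^2}{T_l}=O(\varepsilon).
\end{equation}
The derivatives propagate linearly, so Lemma~\ref{lem:step} applies to $P_l/\sqrt{T_l}$ and $G_l/T_l$. It shows that $U$ is a martingale and that
\begin{align}
\operatorname{Cov}(U_{l+1}-U_l\mid\cF_l)&=\frac{\bar q}{\varepsilon N}\Big[\frac{s_l(K_l)\,T_l}{R_{l+1}^2}V_l+O(\varepsilon)\Big],\label{eq:covU}\\
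V_{l+1}-V_l&=\frac\varepsilon{\bar q}\,\frac{q_l(K_l)\,R_l^2}{T_{l+1}}\,U_lU_l^T+\frac{E_l}{T_{l+1}} .\label{eq:incV}
\end{align}
The partial sums of $E_l/T_{l+1}$ are uniformly $O_P(\sqrt{L/N}+L/N)$, which tends to zero. By the fourth-moment bounds and Burkholder's inequality, the oscillation of $(U,V)$ within one cell has fourth moment $O(\varepsilon^2)$. Its maximum over $O(1/\varepsilon)$ cells therefore tends to zero in $L^4$.

Sum Eqs.~\eqref{eq:covU} and \eqref{eq:incV} over a cell, using Eqs.~\eqref{eq:eps} and \eqref{eq:RT}. The accumulated covariance of $U$ is $\varepsilon[e^{-\mu t}V+o(1)]$. Apart from the negligible sums just bounded, the increment of $V$ is $\varepsilon[e^{\mu t}UU^T+o(1)]$. Both errors are uniform in probability.

\emph{Step 3: convergence.} We use the diffusion approximation theorem of Ref.~\cite{ethier}, Chapter~7, Theorem~4.1. It concerns a well-posed martingale problem with continuous drift $b$ and covariance $a$, and processes $X^N$ written as a local martingale plus a drift part. Suppose that the initial values converge, and that the following hold after stopping on exit from any ball:
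\begin{itemize}
\item the largest jumps of $X^N$ and of its drift part vanish in $L^2$, and the largest jump of its predictable covariance vanishes in $L^1$;
\item the drift part and the predictable covariance differ from $\int b(X^N)dt$ and $\int a(X^N)dt$ by amounts that vanish locally uniformly in probability.
\end{itemize}
Then $X^N$ converges in law to the diffusion.

Step 2 verifies these conditions, with time as an extra coordinate, for
\begin{equation}\label{eq:UV}
dU=e^{-\mu t/2}V^{1/2}d\mathcal W,\qquad dV=e^{\mu t}UU^Tdt,\qquad U_0=0,\quad V_0=I_k .
\end{equation}
The auxiliary stopping from Step 1 has vanishing probability and does not affect the limit. Since $V\succeq I_k$ in the limit, we may modify $V^{1/2}$ smoothly outside $\{V\succeq I_k/2\}$. The coefficients are then locally Lipschitz. Gronwall's inequality for the stopped expectation of $|U|^2+\tr V$ excludes explosion, so the problem is well posed.

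Finally, let $(Z,F)$ solve Eq.~\eqref{eq:CW}. The product rule gives
\[
d(FZ)=\tfrac\mu2FZ\,dt+F\,d\mathcal W,\qquad d(FF^T)=(FZ)(FZ)^Tdt .
\]
Thus $(e^{-\mu t/2}FZ,\ FF^T)$ solves the martingale problem of Eq.~\eqref{eq:UV}, and by uniqueness it is the limit. Equation~\eqref{eq:RT} gives $G_l/T_l=V_l+O(\varepsilon)$, and Eq.~\eqref{eq:step1} lets us replace $R_l,T_l$ by $R_l^\star,T_l^\star$. This proves Theorem~\ref{thm:limit}.\hfill$\square$

\end{document}
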